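# Approximating the Pattern Distance between Rooted Planar Maps of Bounded Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The pattern distance between two rooted planar maps is the least total size of two connected patterns that produce them under one substitution. We give a randomized polynomial time algorithm that finds such patterns within a factor $(\Lambda\log n)^{O(\log\Lambda)}$ of the optimum. Here the maps are simple and biconnected, $n$ is their total size, and $\Lambda$ is the doubling constant of one of them. For constant $\Lambda$ the factor is polylogarithmic, there is no additive error, and the problem is already NP-hard. We also treat nonisomorphic maps that both have doubling constant $\Lambda$ and diameter at most $S$. Up to a factor of the same form, their pattern distance plus $S$ equals the $\ell_1$ distance between weighted counts of their local patterns.

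**Keywords:** Planar Map, Graph Structured Pattern, Edit Distance with Moves, Approximation Algorithm, Metric Embedding

## 1 Introduction

Kawamoto, Suzuki and Shoudai [10] introduced *planar map patterns*, which are planar maps with variables that can be replaced by other planar maps. They were motivated by the problem of measuring the similarity of maps. Their algorithm finds the structure that given maps share at the root. It does not detect common parts that have moved, and it gives no measure of distance.

Patterns do suggest such a measure. Suppose that $M=P\theta$ and $M'=P'\theta$ for two patterns and one substitution $\theta$. Then $M$ can be cut along $P$ into disks that are reassembled along $P'$. We call the least value of $|P|+|P'|$ the *pattern distance* $D(M,M')$. Patterns are connected, as in [10], but we allow their variables to touch.

This is a two-dimensional form of the minimum common string partition problem, which is NP-hard [7]. For strings, Cormode and Muthukrishnan [5] obtained an $O(\log n\log^*n)$-approximation by embedding edit distance with moves into $\ell_1$. Garofalakis and Kumar [6] extended the method to trees. Both results use a locally consistent parsing, in which periodic parts need separate treatment. The plain greedy algorithm loses a factor $\Omega(n^{0.46})$ even for strings [9].

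Edit distances between combinatorial maps were defined in [4]. Geometric distances between drawings are studied in [1, 11]. Newman and Sohler [12] proved that frequencies of small balls determine a bounded degree planar graph up to $\varepsilon n$ edge changes. Such an additive guarantee says nothing about distances that are much smaller than $n$.

We prove two results for simple biconnected maps.

1. If one of the two maps has doubling constant $\Lambda$, then patterns of total size $(\Lambda\log n)^{O(\log\Lambda)}D(M,M')$ can be found in randomized polynomial time (Theorem 1).
2. If the maps are nonisomorphic and both have doubling constant $\Lambda$ and diameter at most $S$, then weighted counts of their balls determine $D(M,M')+S$ within a factor of the same form (Theorem 2).

The doubling constant is bounded, for example, for labeled square grids closed up into a sphere. The labels are arbitrary, and no aperiodicity is assumed. We know of no earlier polylogarithmic approximation even for such grids.

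The algorithm uses no consistent parsing. It matches equal regions greedily and in random order, from large scales to small ones. Two facts make this work. A logarithmic number of passes with slowly decreasing margins leaves no more unmatched than the counts of balls account for. Also, a defect in the matching mostly moves rather than multiplies, and it moves only a polylogarithmic number of times on average.

We use three earlier ideas. An isomorphism of connected ordered graphs is determined by one pair of directed edges [8]. Balls in doubling planar graphs can be surrounded by short curves, as shown by Benjamini and Papasoglu [2]. Random greedy matching quickly reduces degrees [3]. We prove the versions that we need.

## 2 Preliminaries

**Definition 1** *A rooted planar map is a simple biconnected graph embedded in the oriented sphere, with a root vertex. Each edge has two directions, called darts, and each dart has a label.*

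For a dart $u$, let $\bar u$ be its reverse, and let $\varphi(u)$ be the next dart of the face on its left. Then $\sigma(u)=\varphi(\bar u)$ is the next dart with the same tail. We identify a face with its $\varphi$-orbit. A dart is *marked* if its tail is the root.

**Definition 2** *A pattern $P$ is a connected plane graph with a root vertex and at least one edge. Some faces carry distinct variables, each with a starting dart, and the darts of the other faces are labeled. The number of edges is $|P|$. A substitution $\theta$ assigns to each variable a labeled map of a disk, whose boundary has a starting dart and is as long as the boundary walk of the face. The instance $P\theta$ is obtained by gluing these disks into their faces.*

**Definition 3** *For nonisomorphic maps, the pattern distance $D(M,M')$ is the minimum of $|P|+|P'|$ over all patterns $P,P'$ with the same variables such that $P\theta=M$ and $P'\theta=M'$ for some $\theta$. For isomorphic maps it is $0$.*

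Isomorphism can be tested in polynomial time by trying every image of one dart. From now on, $M$ and $M'$ are nonisomorphic. They have roots $o,o'$, edge sets $E,E'$, and $n$ darts in total. We may assume that $n$ exceeds any fixed constant.

Two vertices are *neighbors* if they lie on a common face. Paths, components and the metric $\operatorname{dist}$ refer to this relation. For triangulations this is the usual graph metric. The distance between darts is that between their tails, and $B(u,t)$ is the set of darts within distance $t$ of $u$.

**Definition 4** *A map has doubling constant $\Lambda$ if, for every real $t>0$, every ball of radius $2t$ is covered by at most $\Lambda$ balls of radius $t$.*

We assume that $M$ has doubling constant $\Lambda$, where $2\le\Lambda\le n$. Taking $t=1/2$ shows that its vertex and face degrees are at most $\Lambda$. We write $X\lesssim Y$ for
$$X\le(\Lambda\log n)^{O(\log\Lambda)}\,Y.$$
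Thus a ball of $M$ of radius $(\Lambda\log n)^{O(1)}t$ is covered by $\lesssim1$ balls of radius $t$.

An *embedding* of a set $A$ of darts is an injection $\iota$ into the darts of a map with the following properties. It preserves labels and the property of being marked or unmarked. For $u,v\in A$, we have $v=\varphi(u)$ if and only if $\iota v=\varphi(\iota u)$, and likewise for $\sigma$.

The ball $B(u,0)$ is a $\sigma$-orbit, and $B(u,t+1)$ arises from $B(u,t)$ by closing under $\varphi$ and then under $\sigma$. Hence an embedding defined on $B(u,t)$ maps it onto $B(\iota u,t)$, and it is determined there by $\iota u$.

**Definition 5** *Darts $u$ and $v$ are $t$-twins if some embedding of $B(u,t)$ sends $u$ to $v$. The equivalence classes are called $t$-types. The number of darts of $M$ of type $\tau$ is $N_M(\tau)$.*

Types are the local patterns of a map, and they can be computed in polynomial time. If $\iota$ embeds $B(u,t)$ and $\operatorname{dist}(u,x)+t'\le t$, then $x$ and $\iota x$ are $t'$-twins.

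A *matching* $\pi$ is a label-preserving injection from a union of faces of $M$ into the darts of $M'$ that commutes with $\varphi$. An edge $\{u,\bar u\}$ is *kept* if both its darts are matched and $\pi\bar u=\overline{\pi u}$.

**Lemma 1**

*(a) If $P\theta=M$ and $P'\theta=M'$, then $|E|-|P|=|E'|-|P'|$, and some matching $\pi^*$ keeps all edges outside $P$. It embeds the darts with tails outside $P$ onto the darts with tails outside $P'$. For these darts, $\operatorname{dist}(u,P)=\operatorname{dist}(\pi^*u,P')$.*

*(b) Let $\pi$ be a matching that pairs marked darts only with marked darts. Let $C$ be a connected subgraph of $M$ containing $o$ and all edges that are not kept. Then we can find in polynomial time $P,P',\theta$ as in Definition 3 with $|P|+|P'|=2|C|+|E'|-|E|$.*

*Proof.* (a) Match the two copies of each disk of $\theta$. At a vertex outside $P$ all edges are kept, so $\pi^*$ commutes with $\sigma$ there. Injectivity gives the converse implications required of an embedding. A ball avoiding $P$ is mapped onto a ball of the same radius avoiding $P'$, and conversely. This gives the equality of distances.

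(b) Some edge is not kept, because the maps are nonisomorphic. Each face of $C$ is an open disk. It is either one unmatched face of $M$, or a union of matched faces glued along kept edges. We make the disks of the second kind the values of variables.

The matching carries these disks homeomorphically into $M'$. Their images and the unmatched faces of $M'$ are disjoint open disks. The complement of their union is a subgraph $C'$ whose faces are all disks, so $C'$ is connected. Every vertex outside $C'$ is the image of a vertex outside $C$, and so it is not the root. Take $P=C$ and $P'=C'$, and use the count in (a). □

We next give the darts weights that behave like the indicator function of a net but depend only on types. For $t=1,2,4,\dots$, define in every map
$$w_{1/2}(u)=\frac1{|B(u,0)|},\qquad w_t(u)=\frac{w_{t/2}(u)}{w_{t/2}(B(u,t))}.$$
The weight of a set is the sum of the weights of its darts.

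**Lemma 2** *The weight $w_t(u)$ depends only on the $2t$-type of $u$, and every set of diameter at most $t$ has $w_t$-weight at most $1$. In $M$, for integers $i\ge0$,*
$$w_t(B(u,2^it))\le\Lambda^{i+1},\qquad w_t(u)\le\Lambda^2w_{2t}(u),\qquad w_t(B(u,4t))\ge\Lambda^{-4}.$$

*Proof.* The first claim follows by induction. The second is clear for $t=1/2$. For larger $t$ it holds because a set of diameter at most $t$ lies in $B(u,t)$ for each of its darts $u$. Covering by balls of radius $t/2$ gives the first inequality, and its case $i=1$ gives the second.

The last inequality is clear for $t=1/2$. For larger $t$, put $m_j=w_{t/2}(B(u,jt))$. By definition, $w_t(B(u,jt))\ge m_j/m_{j+1}$. We have $m_2\ge\Lambda^{-4}$ by induction, and $m_4\le\Lambda^4$. Therefore one of $m_2/m_3$ and $m_3/m_4$ is at least $\sqrt{m_2/m_4}\ge\Lambda^{-4}$. □

The *surplus* of a type is $e(\tau)=\max\{0,N_M(\tau)-N_{M'}(\tau)\}$. For $t=1,2,4,\dots$, put
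$$\delta(t)=\sum_{\tau:\ 2t\text{-type}}w_t(\tau)\,e(\tau).$$
All sums over scales below run over powers of two.

**Lemma 3** *We have $t\,\delta(t)\le\Lambda^3\,(2D(M,M')+t)$.*

*Proof.* Take optimal patterns. By Lemma 1(a), the darts at distance more than $2t$ from $P$ are mapped injectively to $2t$-twins. So $\delta(t)$ is at most the $w_t$-weight of the remaining darts. A walk around a spanning tree of $P$ shows that they lie in at most $2|P|/t+1$ balls of radius $4t$. Apply Lemma 2. □

Let $\ell$ be a power of two. The *$\ell$-window* of $u$ is $B(u,5\ell)$. For a union $Q$ of faces, let $\operatorname{rim}_\ell(Q)$ be the set of darts whose windows meet both $Q$ and its complement. The following is our version of the result of [2].

**Lemma 4** *Given a vertex $x$ of $M$ and integers $\rho\ge0$ and $s\ge1$, we can find in polynomial time a union $Q$ of faces such that $B(x,\rho)\subseteq Q\subseteq B(x,\rho+12s)$ and, for all powers of two $\ell\le s$,*
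$$w_\ell(\operatorname{rim}_\ell(Q))\le\Lambda^{O(\log(2+\rho/s))}\,s/\ell.$$

*Proof.* We add sets of faces or edges modulo 2, and write $\partial$ for the boundary. Choose a set $Z$ of at most $\Lambda^{\lceil\log_2(12+\rho/s)\rceil}$ vertices whose balls of radius $s$ cover $B(x,\rho+12s)$. For each pair of vertices $y,z$, fix a shortest path and replace its steps by walks along faces. This gives an edge set $\gamma(y,z)=\gamma(z,y)$ with boundary $y+z$, all of whose vertices are within distance 1 of that path.

Let $F$ be the set of faces having a vertex within distance $\rho+5s$ of $x$. Every vertex $v$ of $\partial F$ has distance $\rho+5s+1$ from $x$. Choose $z_v\in Z$ within distance $s$ of $v$. For an edge $c=uv$ of $\partial F$, put
$$q_c=c+\gamma(v,z_v)+\gamma(z_v,z_u)+\gamma(z_u,u).$$
This set has even degrees, and the distances of its vertices from $x$ lie in $[\rho+2s+1,\ \rho+8s+1]$. On the sphere, $q_c=\partial F_c$ for a set $F_c$ of faces. We choose the one that contains no face at $x$.

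At a vertex outside $q_c$, either all faces belong to $F_c$ or none does. Two neighbors outside $q_c$ behave alike. Hence $F_c$ contains no face at a vertex within distance $\rho$ of $x$.

Call a vertex *far* if its distance from $x$ is at least $\rho+12s$. From a far vertex, go toward $x$ until the distance equals $\rho+12s$, and then go to $Z$ in at most $s$ steps. This path avoids every $q_c$. So the restrictions of the sets $F_c$ to the faces at far vertices span a space of dimension at most $|Z|$. There is therefore a set $I\subseteq\partial F$ with $|I|\le|Z|$ such that $\sum_{c\in I}F_c$ and $\sum_{c\in\partial F}F_c$ agree on these faces. Put
$$Q=F+\sum_{c\in\partial F}F_c+\sum_{c\in I}F_c.$$
This set agrees with $F$ at far vertices and at vertices within distance $\rho$, which gives the two inclusions.

Since $\partial F$ has even degrees,
$$\partial Q=\sum_{uv\in\partial F}\gamma(z_u,z_v)+\sum_{c\in I}q_c.$$
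Thus $\partial Q$ lies within distance 1 of at most $|Z|^2+4|Z|$ paths of length at most $3s$. Every dart of the rim is within distance $5\ell$ of $\partial Q$. The rim is therefore covered by $O(|Z|^2s/\ell)$ balls of radius $8\ell$, and Lemma 2 gives the bound.

For the algorithm, take $Z$ to be a maximal set of vertices of the ball at mutual distances greater than $s$. This enlarges the bound on $|Z|$ by a factor of at most $\Lambda$. The set $I$ is found by Gaussian elimination. □

## 3 A Polynomial Time Algorithm for Matching Maps with Similar Local Patterns

In this section we turn small surpluses into small patterns. Let $K$ be the least power of two with $K\ge8\Lambda^{10}\ln^2n$. Let $T$ be the least power of two with $T>\log_2n$. Put
$$a(s)=32TKs.$$

Given a matching, we call a window in either map *free* if none of its darts is matched, *full* if all are matched, and *mixed* otherwise. Windows are indexed by their darts, and the $\ell$-window of $u$ has weight $w_\ell(u)$.

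**Definition 6** *Let $s_0\le2n$ be a power of two, and put $R=4a(s_0)$. A matching is a start for $s_0$ if the following hold.*

1. *Every matched dart is a $2a(s_0)$-twin of its partner.*
2. *Every edge of $M$ with both darts matched is kept, and all unmatched darts of $M$ lie in $B(o,15R)$.*
3. *For every power of two $\ell\le s_0$, the mixed $\ell$-windows of both maps have total weight $\lesssim R/\ell$.*

Algorithm GREEDY (Fig. 1) extends a start in *stages* $s=s_0,s_0/2,\dots,1$. In stage $s$ we put $r=Ks$ and
$$p(x)=\min\{1,\ 4\Lambda^4w_r(x)\ln n\}.$$

For each $32r$-type that occurs in $M$, take one dart $x$ of that type. For $0\le j<K$, let $Q_j(x)$ be the set given by Lemma 4 with parameters $s$ and $\rho_j=4r+12js$. Carry these sets to all $32r$-twins of $x$ by the embeddings. For $\ell\le s$, the rims lie in $B(x,21r)$, and their windows lie in $B(x,26r)$. Hence all these twins satisfy
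$$B(x,4r)\subseteq B(x,\rho_j)\subseteq Q_j(x)\subseteq B(x,\rho_j+12s)\subseteq B(x,16r),\tag{1}$$
$$w_\ell(\operatorname{rim}_\ell(Q_j(x)))\lesssim s/\ell.\tag{2}$$

```
Algorithm GREEDY(M, M', s0, π);
input   a start π for s0;
output  a matching that extends π;
begin
  for s := s0, s0/2, ..., 1 do begin                 { stage s }
    r := Ks;
    Make each dart x of M a center with probability p(x), independently;
    For each center x, choose j uniformly at random and set Q(x) := Q_j(x);
    if some dart of M has no center within distance 4r then abort;
    for i := 1 to T do begin                         { pass i }
      a_i := 32(2T - i)r;
      List all moves (x, y), where x is a center and
        y is an (a_i + 16r)-twin of x in M';
      if the list is nonempty then repeat n^3 times begin
        Draw a move (x, y) uniformly; let ι be its embedding;
        for each face f in Q(x) do
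          if f and ι(f) are both unmatched then match them by ι
      end;
      if some move was never drawn then abort
    end
  end;
  return π
end.
```

Figure 1: Algorithm GREEDY.

The algorithm runs in polynomial time and has $O(\log n)$ stages. By Lemma 2, a given dart lacks a center in a given stage with probability at most $n^{-4}$. A pass has at most $n^2$ moves, so it misses one with probability at most $n^2e^{-n}$. The probability of aborting is therefore at most $1/4$. In the analysis, the matching stays unchanged after an abort.

Put $a_0=2a(s)$, and note that $a_T=a(s)$. By (1), darts matched in pass $i$ are $a_i$-twins. Consequently, all pairs matched before pass $i$, including those of earlier stages and of the start, are $a_{i-1}$-twins.

**Lemma 5** *Let $U$ be the set of unmatched darts of $M$ after a completed stage $s$. If $h\ge0$ depends only on $a(s)$-types, then*
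$$\sum_{u\in U}h(u)\le\sum_{\tau:\ 2a(s)\text{-type}}h(\tau)\,e(\tau).$$

*Proof.* After pass $i$, no unmatched $u\in M$ and unmatched $v\in M'$ are $a_{i-1}$-twins. Indeed, take a center $x$ within distance $4r$ of $u$. Since $a_i+20r\le a_{i-1}$, the embedding that sends $u$ to $v$ would define a move at $x$. This move was drawn and $u\in Q(x)$, so it would have matched $u$ to $v$.

Let $X_i(\tau)$ and $Y_i(\tau)$ count the unmatched darts of type $\tau$ in $M$ and in $M'$ after pass $i$. Let $e^*(\tau)$ be the sum of $e(\tau')$ over the $a_0$-types $\tau'\subseteq\tau$. For an $a_{i-1}$-type $\tau$, both darts of a pair matched earlier lie in $\tau$ or neither does. Thus
$$X_{i-1}(\tau)-Y_{i-1}(\tau)=N_M(\tau)-N_{M'}(\tau)\le e^*(\tau).\tag{3}$$

Call an $a_i$-type $\tau$ *bad* if $X_i(\tau)>e^*(\tau)$. We claim that for $i\ge1$, a bad $a_i$-type contains at least two bad $a_{i-1}$-types. Suppose not, and choose an $a_{i-1}$-type $\tau_1\subseteq\tau$ such that no other one in $\tau$ is bad. By the first paragraph, there are two cases.

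- If $X_i(\tau_1)=0$, then summing over the other types gives $X_i(\tau)\le e^*(\tau)$.
- If $Y_i(\tau_1)=0$, then pass $i$ matched $Y_{i-1}(\tau_1)$ darts of $M'$ to darts of type $\tau$. So $X_i(\tau)\le X_{i-1}(\tau)-Y_{i-1}(\tau_1)$. This is at most $e^*(\tau)$, by (3) for $\tau_1$ and because the other types are not bad.

Both cases contradict that $\tau$ is bad. A bad $a_T$-type would now contain $2^T>n$ bad $a_0$-types, each with a dart of $M$. Hence no $a_T$-type is bad, which implies the lemma. □

For the rest of this section, put
$$\Gamma=R+\sum_{t\le R}t\,\delta(t).$$
Fix a power of two $\ell\le s_0$. We follow the $\ell$-windows through the stages $s\ge\ell$.

Consider a move with center $x$ and embedding $\iota$. It can affect only the windows of darts $u$ and $\iota u$, where the window of $u$ meets $Q(x)$. The two windows correspond under $\iota$ and have equal weights. We say that the move *pairs* them.

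Suppose first that the window of $u$ lies in $Q(x)$. We call this an *inner* pair. Identify the two windows by $\iota$, and let $A$ and $A'$ be their sets of unmatched darts. The move replaces these sets by $A\setminus A'$ and $A'\setminus A$. A new mixed window therefore appears only when one window is mixed and the other is free. In that case the mixed window becomes full and the free one becomes mixed. We call this event a *hop*. It leaves the total weight of mixed windows unchanged.

Otherwise $u\in\operatorname{rim}_\ell(Q(x))$. When a window of such a pair turns from free to mixed, we call this a *birth*. The mixed windows of the start also count as births. A birth or a hop has the weight of the new mixed window. At any time, the mixed windows weigh at most as much as the births so far.

**Lemma 6** *The expected total weight of births is $\lesssim\Gamma/\ell$.*

*Proof.* Fix a stage $s\ge\ell$, a center $x$, and $u\in\operatorname{rim}_\ell(Q(x))$. The window of $u$ turns from free to mixed at most once. If a move at $x$ pairs it with a free window, then all its darts in $Q(x)$ are matched afterwards. Later moves at $x$ do not change the windows paired with it. So $(x,u)$ causes at most two births in this stage, and none if the window of $u$ was full when the stage began.

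Put
$$f(x,u)=p(x)\,w_\ell(u)\,\frac{|\{j:u\in\operatorname{rim}_\ell(Q_j(x))\}|}{K},\qquad h(u)=\sum_xf(x,u).$$
We use these definitions in both maps, with $f(x,\cdot)=0$ if the $32r$-type of $x$ does not occur in $M$. Then $h$ depends only on $64r$-types, and (2) gives
$$\sum_uf(x,u)\lesssim w_r(x)\,s/\ell.\tag{4}$$
Given the past, the expected weight of births in the stage is at most $2\sum h(u)$, where $u$ runs over the darts of $M$ whose windows are not full when the stage begins.

*Mixed windows.* By (1), membership of $u$ in $\operatorname{rim}_\ell(Q_j(x))$ requires
$$\rho_j-5\ell<\operatorname{dist}(x,u)\le\rho_j+12s+5\ell.$$
This holds for at most two values of $j$. For $u\in M$, Lemma 2 and the choice of $K$ give
$$h(u)\le w_\ell(u)\cdot\frac2K\cdot4\Lambda^4\ln n\cdot w_r(B(u,32r))\le\frac{w_\ell(u)}{\ln n}.$$
Mixed windows therefore contribute at most $2/\ln n$ times the weight of earlier births.

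*Free windows.* Their darts belong to the set $U$ of darts of $M$ that are unmatched when the stage begins. If $s=s_0$, then $U\subseteq B(o,15R)$, and (4) and Lemma 2 give $h(U)\lesssim R/\ell$.

Let $s<s_0$, and write $a=a(s)$. Let $\chi(u)=1$ if the $4a$-type of $u$ has positive surplus, and let $\chi(u)=0$ otherwise. Put $F(x)=\sum_uf(x,u)\chi(u)$. Lemma 5 for stage $2s$ gives
$$h(U)\le\sum_{u\in M}h(u)\chi(u)-\sum_{u\in M'}h(u)\chi(u)=\sum_{x\in M}F(x)-\sum_{x\in M'}F(x).$$
The function $F$ is nonnegative and depends only on $8a$-types. On $M$, we have $F\lesssim w_{4a}\,s/\ell$ by (4) and Lemma 2. Since $4a\le R$,
$$h(U)\le\sum_{\tau:\ 8a\text{-type}}F(\tau)\,e(\tau)\lesssim\frac s\ell\,\delta(4a)\le\frac\Gamma\ell.$$

Thus each stage multiplies the expected weight of births by at most $1+2/\ln n$ and adds $\lesssim\Gamma/\ell$. The start contributes $\lesssim R/\ell$, and there are $O(\log n)$ stages. □

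**Lemma 7** *The expected total weight of hops is $\lesssim\Gamma/\ell$.*

*Proof.* Fix a pass with $N$ moves, and condition on the past. Call a move *active* for a window if it forms an inner pair of this window with a free window. Drawing an active move makes the window full. The set of active moves can only shrink, because no window becomes free again.

Suppose that after $t\ge1$ draws a window is not full and has more than $10N\ln n/t$ active moves. Then each of these draws missed an active set that was at least as large. This has probability at most $n^{-10}$.

So, except with probability $n^{-9}$, every mixed window has at most $10N\ln n/t$ active moves after $t$ draws. A hop from a mixed window needs a move that is active for it. Let $b$ be the total weight of births. The hops at draw $t+1$ then have expected weight at most
$$\frac{10\ln n}{t}\,\mathbb E[b]+n^{-8},$$
where we used that all windows together weigh at most $n$. The first draw contributes at most $\mathbb E[b]$. Sum over the $n^3$ draws and the $O(\log^2n)$ passes, and apply Lemma 6. □

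The edges that are not kept may be scattered, whereas a pattern must be connected. This is why we have bounded the defects at every scale $\ell$.

**Lemma 8** *Given a start, we can find in polynomial time, with probability at least $1/2$, patterns as in Definition 3 with*
$$|P|+|P'|\lesssim\Gamma+\bigl||E|-|E'|\bigr|.$$

*Proof.* Run GREEDY. Call a dart of $M$ *$\ell$-broken* if its $\ell$-window is mixed at some time up to the end of stage $\ell$, or is still free at that time. Let $W_\ell$ be the $w_\ell$-weight of these darts, and set $W_\ell=0$ if the run aborts.

A window that is ever mixed has undergone a birth or a hop. By Lemmas 5 and 2, the darts that are unmatched after stage $\ell$ have $w_\ell$-weight $\lesssim\delta(a(\ell))\le\Gamma/\ell$. Lemmas 6 and 7 now give $\mathbb E[\ell W_\ell]\lesssim\Gamma$. By Markov's inequality, with probability at least $1/2$ the run does not abort and
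$$\sum_{\ell\le s_0}\ell W_\ell\lesssim\Gamma.$$

Let $V$ be the set of endpoints of the edges that are not kept at the end. It lies within distance $15R+1$ of $o$. The window of a dart that is not $\ell$-broken was either full at the start or went from free to full in one move. In both cases, all edges inside it are kept. Hence every dart within distance $4\ell$ of $V$ is $\ell$-broken.

Let $V_\ell$ be a maximal subset of $V$ with mutual distances greater than $8\ell$. The balls of radius $4\ell$ around its vertices are disjoint, so Lemma 2 gives $|V_\ell|\le\Lambda^4W_\ell$. Doubling gives $|V|\lesssim|V_1|$ and $|V_{s_0}|\lesssim1$.

Join each vertex of $V$ to $V_1$, each vertex of $V_\ell$ to $V_{2\ell}$ for $\ell<s_0$, and each vertex of $V_{s_0}$ to $o$. Shortest paths for these connections have at most $8$, $16\ell$ and $15R+1$ steps, respectively. Each step can be replaced by at most $\Lambda$ edges along a face. Together with the at most $\Lambda|V|$ edges that are not kept, this gives a connected subgraph $C$ containing $o$, with
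$$|C|\lesssim R+\sum_{\ell\le s_0}\ell W_\ell\lesssim\Gamma.$$
Matched darts are twins, so Lemma 1(b) applies. □

## 4 A Polynomial Time Algorithm for Finding Nearly Smallest Patterns

We now consider the following problem.

**Pattern Distance Problem**
**Input:** Nonisomorphic rooted planar maps $M$ and $M'$.
**Output:** Patterns $P,P'$ and a substitution $\theta$ as in Definition 3, with $|P|+|P'|$ minimum.

The bound in Lemma 8 includes the largest scale $R$. To avoid an additive error, we need a start for which $R$ is comparable to the optimum, even when the maps have much larger diameter.

**Lemma 9** *Given an integer $k$ with $D(M,M')\le k\le n$, we can find in polynomial time a start with $R\lesssim k$.*

*Proof.* Let $s_0$ be the least power of two with $a(s_0)\ge\Lambda^3k$. Then $s_0\le2k$ and $4\Lambda^3k\le R\lesssim k$. Let $L_\rho$ be the set of vertices of $M$ at distance more than $\rho$ from $o$, and define $L'_\rho$ likewise in $M'$.

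For $R\le\rho\le2R$, call a component of $L_\rho$ *deep* if it contains a vertex at distance at least $3R$ from $o$. It then contains one at distance exactly $3R$. Such vertices in different components are at least $2R$ apart, so there are at most $\Lambda^3$ deep components.

The number of deep components is nondecreasing in $\rho$. Among the radii $R+2kj$, where $0\le j\le\Lambda^3+1$, two consecutive ones therefore give the same number. Call them $\rho-2k$ and $\rho$. Then distinct deep components of $L_\rho$ lie in distinct components of $L_{\rho-2k}$.

For a deep component $A$ of $L_\rho$, let $A^+$ be the set of darts within distance $R/2$ of $A$. A *candidate* for $A$ is an embedding of $A^+$ into $M'$ that maps $A$ into $L'_{\rho-k}$. The image of $A$ lies in one component of $L'_{\rho-k}$, which we call the *target*. A candidate is determined by the image of one dart, so we can list all candidates.

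We claim that there are candidates for all deep components with pairwise distinct targets. Take optimal patterns and the matching $\pi^*$ of Lemma 1(a). Each pattern lies within distance $k$ of its root. Hence $A^+$ avoids $P$. Also, by Lemma 1(a), $\pi^*$ changes the distance to the root by at most $k$ outside $P$. So $\pi^*$ restricts to a candidate for each $A$.

The inverse of $\pi^*$ maps each component of $L'_{\rho-k}$ to a connected subset of $L_{\rho-2k}$. By the choice of $\rho$, the targets are distinct. This proves the claim, and bipartite matching finds some choice of candidates with distinct targets.

By Lemma 4, choose $Q$ with $B(o,3R)\subseteq Q\subseteq B(o,15R)$ and $w_\ell(\operatorname{rim}_\ell(Q))\lesssim R/\ell$ for all powers of two $\ell\le R$. The vertices of a face outside $Q$ lie in one deep component. Match the face by the candidate chosen for that component. Since the targets are distinct, this is a matching. It satisfies conditions 1 and 2 of Definition 6, because $R/2=2a(s_0)$.

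Let $\ell\le s_0$. A window of $M$ containing a matched dart lies in one deep component, since $10\ell<R$. A window of $M'$ containing a matched dart is the image of such a window, and their matched darts correspond. The mixed windows are thus those of $\operatorname{rim}_\ell(Q)$ and their images. This proves condition 3. □

Lemmas 3, 8 and 9 give our main result.

**Theorem 1** *There is a randomized polynomial time algorithm with the following guarantee. Let $M$ and $M'$ be nonisomorphic simple biconnected rooted planar maps with $n$ darts in total, one of which has doubling constant $\Lambda\ge2$. With probability at least $1-2^{-n}$, the algorithm finds patterns $P,P'$ with the same variables and a substitution $\theta$ such that $P\theta=M$, $P'\theta=M'$, and*
$$|P|+|P'|\le(\Lambda\log n)^{O(\log\Lambda)}\,D(M,M').$$
*The degree of the polynomial does not depend on $\Lambda$.*

*Proof.* Try both orders of the maps, all values $\Lambda\le n$, and all values $k\le n$. For each choice, apply Lemma 9, and then apply Lemma 8 independently $n$ times. Discard runs that fail, and return the smallest valid pair of patterns. If there is none, return the maps themselves.

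For the correct order and $\Lambda$, and for $k=D(M,M')$, we have $R\lesssim k$. Lemma 3 gives
$$\Gamma\le R+\Lambda^3\sum_{t\le R}(2k+t)\lesssim k.$$
Lemma 1(a) gives $\bigl||E|-|E'|\bigr|\le k$. The bound now follows from Lemma 8. □

The restriction to doubling maps does not make the exact problem easy. A *common partition* of two strings splits both into the same multiset of blocks. Finding one with the fewest blocks is NP-hard [7].

**Lemma 10** *The Pattern Distance Problem is NP-hard for labeled quadrangulations whose doubling constant is bounded by an absolute constant.*

*Proof.* Let $x,y$ be strings of length $m$ whose smallest common partition has $b$ blocks. Put $W=2m+5$, and glue two $W\times W$ square grids along their boundaries. The resulting map has bounded doubling constant. Choose a band of $m+2$ rows in one grid, and place the root at a corner of the band.

Let $\alpha$ and $\beta$ be new letters. Write $\alpha x\beta$ down every column of the band in $M$, and $\beta y\alpha$ in $M'$. Label each dart of the band by its letter, column and direction. Give every other dart a private label, the same in both maps.

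In each column, no matching keeps any of the four horizontal edges next to $\alpha$ or $\beta$. The other kept horizontal edges of the column define a common partition, so at least $b-1$ more are not kept. Hence both patterns have at least $W(b+3)$ edges.

Conversely, it suffices to cut along the two sides of the band and along $b+3$ horizontal lines. Thus
$$2W(b+3)\le D(M,M')\le2W(b+3)+4(m+2)<2W(b+4),$$
and $D(M,M')$ determines $b$. □

## 5 Characterization of the Pattern Distance by Local Patterns

Finally, we show that each map can be summarized on its own by counts of local patterns. Let $S$ be a power of two.

**Definition 7** *The profile $\Phi_S(M)$ has one coordinate for each $t=1,2,4,\dots,S$ and each $2t$-type $\tau$. Its value is $t\,w_t(\tau)\,N_M(\tau)$.*

**Theorem 2** *Let $M$ and $M'$ be nonisomorphic simple biconnected rooted planar maps with $n$ darts in total. Suppose that both have doubling constant $\Lambda\ge2$ and diameter at most $S$. Then*
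$$\frac{\|\Phi_S(M)-\Phi_S(M')\|_1}{O(\Lambda^3\log n)}\ \le\ D(M,M')+S\ \le\ (\Lambda\log n)^{O(\log\Lambda)}\,\|\Phi_S(M)-\Phi_S(M')\|_1.$$

*Proof.* Define $\delta'(t)$ like $\delta(t)$ with the maps exchanged. The norm equals
$$\Delta=\sum_{t\le S}t\,(\delta(t)+\delta'(t)).$$
If $t\ge\min\{n,S\}$, then each map has total $w_t$-weight at most 1 by Lemma 2, so $\delta(t),\delta'(t)\le1$. Use this bound for those $t$, and use Lemma 3 for the others. We obtain $\Delta=O(\Lambda^3(D(M,M')\log n+S))$, which is the first inequality.

At $t=S$, every ball is the whole map, and each map has total weight exactly 1. The maps share no $2S$-type, because they are nonisomorphic. Hence $\Delta\ge2S$. Every dart has $w_1$-weight at least $\Lambda^{-3}$, so $\bigl||E|-|E'|\bigr|\le\Lambda^3\Delta$.

Let $s_0$ be the least power of two for which $a(s_0)$ is at least the diameter of $M$. The empty matching is then a start, and $R\lesssim S$. Since $\delta(t)\le1$ for $t>S$, we have $\Gamma\le3R+\Delta\lesssim\Delta$. Lemma 8 gives $D(M,M')\lesssim\Delta$, which proves the second inequality. □

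## 6 Conclusions

We have shown that the pattern distance can be approximated within a polylogarithmic factor in randomized polynomial time whenever one of the two maps has bounded doubling constant. The algorithm also produces the common parts. For nonisomorphic maps that are both doubling, counts of local patterns capture the distance plus a bound on their diameters. Nearest neighbor search and clustering under this quantity therefore reduce, with polylogarithmic loss, to the same tasks in $\ell_1$.

Two restrictions remain. Our bound is not polylogarithmic for arbitrary planar maps. It also concerns connected patterns only, and so it does not cover the distance in which isolated edges are changed at unit cost. One such change can alter every large ball around it, and Lemma 3 fails for many scattered changes. We leave open whether either restriction can be removed.
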